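# Personalized Two-sided Dose Intervals Without Discretizing the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized dose interval collects the doses at which a patient's outcome falls in a target range with high probability. Existing methods for learning it first replace the outcome by the indicator that it is in range. We show that this step loses a power of the sample size $N$. We assume that each patient's own dose-response curve is smooth and place no model on the heterogeneity between patients, so the dose-probability curve need not be differentiable. We propose a doubly robust loss that splits the indicator into scales and smooths each scale over its own range of doses. In a randomized trial with affine bounds and analytic curves, the minimax error falls from $N^{-1/3}$ to $(\log N/N)^{1/2}$, and we also obtain the exact rates for Hölder curves and bounds. We then assume only that individual responses are smooth in the dose and covariates, with no model for the bounds or the propensity score, and determine the minimax exponents for both kinds of data. The exponent for the raw outcome has three regimes. It is strictly better than that for the indicator in every dimension and at every smoothness above one.

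## 1 Introduction

For many treatments, success means that a measured outcome lands in a target range. The standard example is warfarin, for which the international normalized ratio (INR) should lie between 2 and 3. Low and high doses both fail, so a natural recommendation is an interval of doses. Chen, Li and Yu (2022) formalized this as the probability dose interval (PDI), on which the probability of success given the covariates is at least $\alpha$. Park, Chen and Yu (2023) learn its two bounds jointly by minimizing a doubly robust loss. For bounds of smoothness $\beta$ in $d$ covariates, their guarantee for the excess risk and the squared error is $N^{-\beta/(2\beta+d)}$, plus a term for nuisance estimation.

Both papers, and the indirect methods they compare with, record only whether the outcome was in range. This looks harmless, because the PDI is defined through that indicator. In parametric problems, discretizing an outcome typically costs a constant factor in efficiency (Cohen, 1983). However, an INR of 2.5 suggests that the patient would also have been in range at many nearby doses, whereas an INR of 2.01 does not. The indicator treats these patients alike.

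This paper determines how much is lost. Our main assumption is that each patient's outcome varies smoothly with the dose. The curves may cross, and they need not be monotone or belong to a parametric family. Only one point of each curve is observed, so their distribution is not identified. Nevertheless, for estimating the PDI, individual smoothness turns out to be worth as much as smoothness of the dose-probability curve, provided the outcome is not discretized.

We give two minimax characterizations. Theorem 2 treats smooth bounds in a randomized trial and is exact, including logarithmic factors. Theorem 3 treats observational studies in which only the individual responses are assumed smooth. With five covariates and four derivatives, for example, it gives squared error about $N^{-1/2}$ from the raw outcome and $N^{-2/5}$ from the indicator. The bounds are then only guaranteed to be Lipschitz, and the guarantee of Park, Chen and Yu with $\beta=1$ is $N^{-1/7}$.

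The closest precedent is in tomography. When the curves are straight lines, the data follow the Radon transform of the coefficient distribution (Beran, Feuerverger and Hall, 1996). Ritov (1998) showed that the mass of a fixed domain in a tomographic image has optimal rate $(\log N/N)^{1/2}$. Our logarithmic factor has the same origin, but our upper bounds concern infinite-dimensional curves and invert no transform. Work on conditional quantiles and distributions usually assumes that the quantile function or density is itself smooth (Chaudhuri, 1991; Tang and Yang, 2025), which can fail here. Our second model is a nonseparable model without monotonicity, as in Hoderlein and Mammen (2007). The indicator rate in Theorem 2 is the classical rate for boundary fragments (Mammen and Tsybakov, 1999). We borrow the idea of balancing variance across levels from multilevel Monte Carlo (Giles, Nagapetyan and Ritter, 2015), and a sampling argument for convex hulls from Maurey (see Pisier, 1981).

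## 2 Preliminary

We observe $N$ independent copies of $O=(Y,A,X)$, with covariates $X\in[0,1]^d$, $d\ge1$, dose $A\in[0,1]$ and real outcome $Y$. Let $Y^{(a)}$ be the potential outcome at dose $a$. Fix a target range $\mathcal T=[y_1,y_2]$ and a level $\alpha\in(0,1)$. The discretized outcome is $R=1(Y\in\mathcal T)$, the dose-probability curve is $\mu^*(a,x)=\Pr\{Y^{(a)}\in\mathcal T\mid X=x\}$, and the propensity score $e^*(a\mid x)$ is the conditional density of $A$. The distance to the nearer edge of the target is $D(y)=\min(|y-y_1|,|y-y_2|)$.

The Hölder norm $\|F\|_{C^s}$ bounds the derivatives of $F$ up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Fix a large constant $B$ and put $b=1/B$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $\alpha,\mathcal T,B,d$ and the smoothness indices. We take $N$ larger than such a constant.

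**Assumption 1 (Identification).** We have $Y=Y^{(A)}$, and the curve $a\mapsto Y^{(a)}$ is independent of $A$ given $X$. Both $e^*$ and the density of $X$ take values in $[b,B]$.

**Assumption 2 (Hormesis).** For each $x$, the set $\{a:\mu^*(a,x)\ge\alpha\}$ is an interval $[f_L^*(x),f_U^*(x)]\subset[b,1-b]$ of length at least $2b$. For either bound $f^*$, we have $|\mu^*(a,x)-\alpha|\ge b|a-f^*(x)|$ whenever $|a-f^*(x)|\le b$.

**Assumption 3 (No Concentration at the Edges).** $\Pr\{D(Y^{(a)})\le\delta\mid X=x\}\le B\delta$ for all $a$, $x$ and $\delta>0$.

**Assumption 4 (Smooth Individual Curves).** For some $s\in(1,\infty]$, the curve $a\mapsto Y^{(a)}$ almost surely has $C^s$ norm at most $B$. For $s=\infty$, this means that it extends holomorphically to all points within distance $2b$ of $[0,1]$, with modulus at most $B$.

Assumptions 1 and 2 correspond to Assumptions 1–5 and (RC6) of Park, Chen and Yu, except that we bound both densities on both sides. Assumptions 3 and 4 are additional. The former holds when the outcome has a bounded conditional density. Together they make $\mu^*$ Lipschitz in the dose, because
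$$|1(y\in\mathcal T)-1(y'\in\mathcal T)|\le 1\{D(y)\le|y-y'|\}.\tag{1}$$
They give no further smoothness. For instance, if $Y^{(a)}=a-U$, then $\mu^*(a)=F_U(a-y_1)-F_U(a-y_2)$, and the distribution function $F_U$ need only be Lipschitz.

We measure the error of a pair $f=(f_L,f_U)$ by
$$\Delta(f)^2=\|f_L-f_L^*\|_2^2+\|f_U-f_U^*\|_2^2 .$$
For ordered pairs, this has the same order as the excess risk of Park, Chen and Yu. Indeed, Section A.1 shows that for $0\le\ell\le u\le1$ and every $x$,
$$\int_\ell^u(\alpha-\mu^*)\,da-\int_{f_L^*}^{f_U^*}(\alpha-\mu^*)\,da\ \asymp\ (\ell-f_L^*)^2+(u-f_U^*)^2.\tag{2}$$

## 3 Methodology

### 3.1 Decomposition of the Discretized Outcome

Fix an accuracy $\epsilon\in(0,1/4]$, and put $\Lambda=\log(1/\epsilon)$, $J=\lfloor\log_2(1/\epsilon)\rfloor$ and $\delta_j=2^{-j}$. Using the probability density $\varphi(y)=\frac{3}{2\pi}(\sin y/y)^4$, define
$$\phi_j(y)=\int_{\mathcal T}\delta_j^{-1}\varphi\Big(\frac{y-y'}{\delta_j}\Big)dy',\qquad \psi_0=\phi_0,\qquad\psi_j=\phi_j-\phi_{j-1}\quad(j\ge1).$$
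Let $\mu_j(a,x)=E\{\psi_j(Y^{(a)})\mid X=x\}$. By Assumption 1, this is the regression of $\psi_j(Y)$ on $(A,X)$.

**Lemma 3.1.** Under Assumptions 1, 3 and 4, we have $|\psi_j|\le1$ and
$$\Big|\mu^*-\sum_{j=0}^J\mu_j\Big|\lesssim\epsilon,\qquad E\{|\psi_j(Y^{(a)})|\mid X\}\le C_0\delta_j .$$
If $s<\infty$, then $\|\mu_j(\cdot,x)\|_{C^s}\lesssim\delta_j^{1-s}$. If $s=\infty$, then $\mu_j(\cdot,x)$ is holomorphic within distance $2b$ of $[0,1]$, with modulus at most $C\delta_j^{-1}e^{4B/\delta_j}$.

The lemma explains the gain. The component $\mu_j$ varies on the scale $\delta_j$, so it needs a narrow bandwidth, which inflates the variance by a factor of about $1/\delta_j$. However, it has its own response $\psi_j(Y)$, whose variance is only $O(\delta_j)$, and the two factors cancel. After discretization, all components share the single response $R$.

### 3.2 Construction of the Loss Function

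For $m\ge1$ and $h>0$, define the Gaussian-damped de la Vallée Poussin kernel
$$K_m(u)=\frac{\cos(mu)-\cos(2mu)}{\pi mu^2}\,e^{-mu^2}\,1(|u|\le\tfrac12),\qquad K_{h,m}(u)=\frac1{2h}K_m\Big(\frac u{2h}\Big).$$
The kernel $K_{h,m}$ has support $[-h,h]$ and effective bandwidth $h/m$. The symbol $*$ denotes convolution in the dose. Set
$$\begin{aligned}
m_j&=\epsilon^{-1/s}\delta_j^{-1+1/(2s)}, & v&=\epsilon^{-1/s} &&\text{if } s<\infty,\\
m_j&=(16B+8)/\delta_j+4\Lambda, & v&=\Lambda &&\text{if } s=\infty.
\end{aligned}$$

Let $\widehat e\ge b$ and $\widehat\mu_j$, with $|\widehat\mu_j|\le C_0\delta_j$, be nuisance estimates from an independent sample, on which we condition. If $e^*$ is known, one may take $\widehat e=e^*$ and $\widehat\mu_j=0$. For $a\in[b,1-b]$, define the pseudo-outcome and the loss by
$$\Gamma(a)=\sum_{j=0}^J\Big[K_{b,m_j}(A-a)\frac{\psi_j(Y)-\widehat\mu_j(A,X)}{\widehat e(A\mid X)}+(K_{b,m_j}*\widehat\mu_j)(a,X)\Big],$$
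$$\mathcal L(O,f)=\int_{f_L(X)}^{f_U(X)}\{\alpha-\Gamma(a)\}\,da .$$

**Lemma 3.2.** Let $\mathcal E(x)=\sum_{j\le J}\sup_a|(\widehat e-e^*)(\widehat\mu_j-\mu_j)|$. Under Assumptions 1, 3 and 4,
$$|E\{\Gamma(a)\mid X\}-\mu^*(a,X)|\lesssim\epsilon+\mathcal E(X),\qquad E\{\Gamma(a)^2\mid X\}\lesssim v,\qquad\int_b^{1-b}|\Gamma(a)|\,da\lesssim v.$$

Thus each patient supplies a nearly unbiased estimate of the success probability at every dose. Kernel smoothing of $R$ needs variance $1/\epsilon$ to guarantee the same bias.

The remainder $\mathcal E$ is doubly robust: it vanishes if either $\widehat e$ or all the $\widehat\mu_j$ are correct. If the $\widehat\mu_j$ are computed from an estimate $\widehat F$ of the conditional distribution function $F$ and then truncated, integration by parts gives $\mathcal E\lesssim\Lambda\sup_a|\widehat e-e^*|\sup_{a,y}|\widehat F-F|$.

### 3.3 Estimation Without the Propensity Score

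When individual responses are also smooth in the covariates, we can estimate each $\mu_j$ near a candidate bound and avoid weighting altogether. In this case $\mu^*$ is $L$-Lipschitz in $(a,x)$ for a constant $L$. Put $h_j=b\min(\delta_j,\epsilon^{1/s})$, and let $\mathcal M_j$ be the finite regression classes constructed in Section B.6. Split the data into $C\log N$ equal folds.

**Algorithm 1 (Lower Bound of the PDI).**

1. On one fold, compute a regressogram $\widetilde\mu$ of $R$ on a fixed fine grid in $(a,x)$. For each $x$, let $(\widetilde f_L(x),\widetilde f_U(x))$ minimize $\int_\ell^u(\alpha-\widetilde\mu)\,da$ over $\ell\le u$.
2. Let $\mathcal C$ consist of the $2L/b$-Lipschitz functions with values in $[b,1-b]$ that are within $b/2$ of $\widetilde f_L$. Start from any $f\in\mathcal C$. If $\mathcal C$ is empty, return $1/2$.
3. On a new fold, for each $j\le J$, regress $\psi_j(Y)$ on $(A,X)$ by least squares over $\mathcal M_j$, using the units with $|A-f(X)|\le h_j$. Call the fit $\widehat\mu_j$, and set $\widehat m(x)=\sum_j(K_{h_j,8\Lambda}*\widehat\mu_j)(f(x),x)$.
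4. Replace $f$ by the $L_2$ projection of $f-(\widehat m-\alpha)/L$ onto $\mathcal C$. Repeat Steps 3 and 4 until the folds are used up.

The upper bound of the PDI is estimated in the same way, with the sign of the update reversed.

## 4 Theoretical Properties

For a given model, let $\mathfrak R_Y=\inf_{\widehat f}\sup_P E\,\Delta(\widehat f)^2$, where the infimum is over all estimators based on $(Y_i,A_i,X_i)_{i\le N}$. Define $\mathfrak R_R$ likewise for estimators based on $(R_i,A_i,X_i)_{i\le N}$. The minimax lower bounds require $B$ to exceed a constant depending on $\alpha,\mathcal T,d$ and the smoothness indices.

We first consider smooth bounds.

**(RC1)** For some $\beta\in(0,\infty]$, both $f_L^*$ and $f_U^*$ have $C^\beta$ norm at most $B$. For $\beta=\infty$, this means that they are affine, and we set $d/\beta=0$.

No other feature of the distribution needs to be continuous in $x$. Choose $\epsilon$ with $N\epsilon^{2+d/\beta}\asymp v$. Among the pairs that satisfy (RC1) and $b\le f_L\le f_U\le1-b$, let $\mathcal N$ be a maximal $\epsilon$-separated set in $L_2$. Let $\widehat f$ minimize $\sum_i\mathcal L(O_i,f)$ over $\mathcal N$.

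**Theorem 1.** Suppose that Assumptions 1–4 and (RC1) hold. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,
$$\Delta(\widehat f)^2\lesssim(1+\tau)\epsilon^2+\|\mathcal E\|_2^2 .$$

The next theorem shows that this rate is optimal and that no method based on $R$ attains it.

**Theorem 2.** In the model given by Assumptions 1–4 and (RC1), with $e^*$ known,
$$\mathfrak R_R\asymp N^{-\frac2{3+d/\beta}},\qquad
\mathfrak R_Y\asymp\begin{cases}N^{-\frac2{2+1/s+d/\beta}},&s<\infty,\\[4pt](\log N/N)^{\frac2{2+d/\beta}},&s=\infty.\end{cases}$$
The lower bound for $\mathfrak R_R$, and that for $\mathfrak R_Y$ when $s=\infty$, hold even if every individual curve is a straight line.

The indicator therefore gains nothing from individual smoothness. With the raw outcome and analytic curves, the rate is that of ordinary regression on $N/\log N$ noisy measurements of the bounds themselves.

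**Remark 1.** The gap persists when $\mu^*$ is smoother than Lipschitz. Suppose that $\mu^*(\cdot,x)$ is also assumed to be $C^{s'}$ near the bounds, with $1<s'<s$. The proof still gives $\mathfrak R_R\gtrsim N^{-2/(2+1/s'+d/\beta)}$.

Condition (RC1) does not follow from smoothness of individual responses when $\beta>1$, since rough heterogeneity can make the bounds rough. We now replace it with an assumption on the individual responses alone.

**(RC2)** We have $Y^{(a)}=g(a,X)$, where $g$ is a random function on $[0,1]^{d+1}$, independent of $(A,X)$, with $\|g\|_{C^s}\le B$ and $1<s<\infty$.

The unobserved heterogeneity in $g$ may be infinite-dimensional. Define
$$t=\frac{d-1}s,\qquad\kappa_Y=\max\Big\{\frac{d+1}s,\ 1+t,\ \frac{2d}{d+1-t}\Big\},\qquad\kappa_R=2+t .$$

**Theorem 3.** In the model given by Assumptions 1–3 and (RC2), with $e^*$ unknown, for every $\gamma>0$,
$$\frac{N^{-2/(2+\kappa_Y)}}{\log N}\lesssim\mathfrak R_Y\lesssim N^{-2/(2+\kappa_Y)}(\log N)^C,$$
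$$N^{-2/(2+\kappa_R)}\lesssim\mathfrak R_R\le C_\gamma N^{-2/(2+\kappa_R)+\gamma}.$$
Algorithm 1 with $\epsilon=N^{-1/(2+\kappa_Y)}$ attains the upper bound for $\mathfrak R_Y$. Both lower bounds hold even if $e^*\equiv1$ is known.

We always have $\kappa_Y<\kappa_R$, because $(d+1)/s=t+2/s$ and $(2+t)(d+1-t)-2d=2+t(d-1-t)>0$.

For $d\ge3$, the three terms of $\kappa_Y$ dominate for $s\le2$, for $2\le s\le d-1$, and for $s\ge d-1$, respectively. The first is the cost of smooth regression in $d+1$ variables. The second is the cost of learning a Lipschitz function with smooth level surfaces. The third arises when rough features in many directions are superposed. If $s\ge\max(2,d-1)$, then $\kappa_Y\le2$, so the squared error is at most $N^{-1/2}$ up to logarithms.

## 5 Concluding Remarks

Although the PDI is defined by a binary event, the indicator of that event is not enough to estimate it at the optimal rate. The loss is polynomial both in randomized trials with smooth bounds and in observational studies with smooth individual responses.

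The results concern continuous outcomes, such as the INR, and do not apply to outcomes that are binary to begin with. Our estimators search over large finite classes and use the model constants for tuning. We have not studied their numerical performance. Efficient implementation, adaptation to unknown smoothness, and the exact lower-order factors in Theorem 3 remain open.

# Appendix

## A Details of the Main Paper

### A.1 The Excess Risk

Let $I=[\ell,u]$ and $I^*=[f_L^*,f_U^*]$. The left side of (2) equals $\int_{I\triangle I^*}|\mu^*-\alpha|\,da$. Put $\eta=\min(|\ell-f_L^*|,b)\ge b|\ell-f_L^*|$. If $\ell>f_L^*$ or $u<f_L^*$, then $(f_L^*,f_L^*+\eta)\subset I^*\setminus I$. Otherwise $(f_L^*-\eta,f_L^*)\subset I\setminus I^*$. In both cases the integral is at least $b\eta^2/2$, and the same argument applies to $u$.

For the reverse inequality, write the left side as $\int_\ell^{f_L^*}(\alpha-\mu^*)+\int_{f_U^*}^u(\alpha-\mu^*)$. Then use that $\mu^*$ is Lipschitz and equals $\alpha$ at both bounds.

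### A.2 The Kernel

**Lemma A.1.**

(i) $\|K_{h,m}\|_1\lesssim1$ and $\|K_{h,m}\|_\infty\lesssim m/h$.

(ii) If $F$ is holomorphic near the disc $|z-a|\le h$, then $|K_{h,m}*F(a)-F(a)|\le e^{-m/4}\max_{|z-a|=h}|F(z)|$.

(iii) For $s<\infty$ and $a\in[b,1-b]$, we have $|K_{b,m}*F(a)-F(a)|\lesssim m^{-s}\|F\|_{C^s}$.

*Proof.* Part (i) follows from $|K_m(u)|\lesssim\min\{m,1/(mu^2)\}$.

Part (ii) uses the contour argument familiar from sampling series with Gaussian multipliers (Schmeisser and Stenger, 2007). Rescale so that $a=0$ and $h=1/2$. On its support, $K_m(u)$ is the average over $\omega\in[m,2m]$ of $e^{-mu^2}(e^{i\omega u}-e^{-i\omega u})/(2\pi iu)$. Deform the integral against $F$ to the lower semicircle, and then move the term with $e^{i\omega u}$ to the upper semicircle. This produces the residue $F(0)$. At a point $u=u_1+iu_2$ of the upper semicircle, we have $0\le u_2\le1/2$, so
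$$|e^{i\omega u-mu^2}|\le e^{-m(u_1^2+u_2-u_2^2)}\le e^{-m/4}.$$
The lower semicircle is symmetric. Each arc therefore contributes at most $\frac12e^{-m/4}\max|F|$.

For (iii), Jackson's theorem gives a polynomial $P$ of degree $n=\lfloor m/8\rfloor$ with $|F-P|\lesssim m^{-s}\|F\|_{C^s}$ on $[a-b,a+b]$. Bernstein's growth inequality gives $|P|\lesssim(1+\sqrt2)^n\|F\|_{C^s}$ on the disc $|z-a|\le b$. Both results are in DeVore and Lorentz (1993). Apply (i) to $F-P$ and (ii) to $P$. ∎

### A.3 Minimization over a Finite Class

**Lemma A.2.** For $f$ in a finite set, let $Z_f$ be a function of $O$. Suppose that, for numbers $\Delta_f,\eta\ge0$,
$$c\Delta_f^2-C\eta^2\le EZ_f\le C(\Delta_f^2+\eta^2),\qquad EZ_f^2\lesssim v\Delta_f^2,\qquad|Z_f|\lesssim v.$$
Let $\sum_fe^{-u_f}\le e^{-\tau}$, and let $\widehat f$ minimize the average $\bar Z_f$ over $n$ observations. With probability at least $1-2e^{-\tau}$, for every $f_0$,
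$$\Delta_{\widehat f}^2\lesssim\Delta_{f_0}^2+\eta^2+v(u_{\widehat f}+u_{f_0})/n.$$

*Proof.* Bernstein's inequality and a union bound give $|\bar Z_f-EZ_f|\lesssim\Delta_f(vu_f/n)^{1/2}+vu_f/n$ for all $f$. Insert this in $\bar Z_{\widehat f}\le\bar Z_{f_0}$ and solve the resulting quadratic inequality for $\Delta_{\widehat f}$. ∎

## B Proof

### B.1 Proof of Lemma 3.1

Put $w_\delta(y)=\{1+D(y)/\delta\}^{-1}$. Since $D$ is 1-Lipschitz, and by integrating the bound in Assumption 3,
$$w_\delta(y')\le(1+|y-y'|/\delta)\,w_\delta(y),\qquad E\{w_\delta(Y^{(a)})^2\mid X\}\le B\delta.\tag{3}$$
The function $\varphi$ and its derivatives are $O\{(1+|y|)^{-4}\}$, and $|\varphi(z)|\le e^{4|\operatorname{Im}z|}$ for complex $z$. With $\delta=\delta_j$, we also have $\delta\phi_j'(y)=\varphi\{(y-y_1)/\delta\}-\varphi\{(y-y_2)/\delta\}$. Hence, for each fixed $l\ge0$,
$$|\phi_j-1_{\mathcal T}|\lesssim w_\delta^3,\qquad|\psi_j^{(l)}|\lesssim\delta^{-l}w_\delta^3,\qquad|\psi_j(z)|\lesssim\delta^{-1}e^{4|\operatorname{Im}z|/\delta}.\tag{4}$$
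Since $0\le\phi_j\le1$ and $\delta_J<2\epsilon$, these bounds give every claim except the Hölder bound.

Let $s<\infty$, $k=\lceil s\rceil-1$ and $H(a)=\psi_j(Y^{(a)})$. The chain rule and (4) give $|H^{(l)}(a)|\lesssim\delta^{-l}w_\delta(Y^{(a)})^3$ for $l\le k$. By (3), $|\partial_a^l\mu_j|\lesssim\delta^{1-l}$. This already gives the Hölder bound for $\partial_a^k\mu_j$ when $|a-a'|>\delta$. When $|a-a'|\le\delta$, the chain rule, (3) and (4) give
$$|H^{(k)}(a)-H^{(k)}(a')|\lesssim\big(\delta^{-k-1}|a-a'|+\delta^{-k}|a-a'|^{s-k}\big)\,w_\delta(Y^{(a)})^3.$$
The conditional expectation of the right side is at most $C\delta^{1-s}|a-a'|^{s-k}$. ∎

### B.2 Proof of Lemma 3.2

Write $K^j=K_{b,m_j}$. Conditioning on $(A,X)$ gives
$$E\{\Gamma(a)\mid X\}=\sum_jK^j*\mu_j+\sum_jK^j*\{(e^*/\widehat e-1)(\mu_j-\widehat\mu_j)\}.$$
The second sum is $O(\mathcal E)$. By Lemmas 3.1 and A.1, $|K^j*\mu_j-\mu_j|$ is at most $C\epsilon\delta_j^{1/2}$ if $s<\infty$, and at most $C\epsilon\delta_j^{-1}e^{-2/\delta_j}$ if $s=\infty$. Both bounds sum to $O(\epsilon)$.

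The terms $K^j*\widehat\mu_j$ sum to $O(1)$. The residuals $\xi_j=\psi_j(Y)-\widehat\mu_j(A,X)$ satisfy $|\xi_j|\lesssim1$ and $E(|\xi_j|\mid A,X)\lesssim\delta_j$. Therefore
$$E\{\Gamma(a)^2\mid X\}\lesssim1+\sum_{j\le k\le J}\|K^j\|_\infty\|K^k\|_1\,\delta_k\lesssim\sum_{j\le J}m_j\delta_j\lesssim v.$$
Finally, $\int|\Gamma|\lesssim\sum_j\|K^j\|_1\lesssim J+1\lesssim v$. ∎

### B.3 Proof of Theorem 1

Let
$$Z_f=\mathcal L(O,f)-\mathcal L(O,f^*)=\int_{f_L}^{f_L^*}(\alpha-\Gamma)\,da+\int_{f_U^*}^{f_U}(\alpha-\Gamma)\,da.$$
By (2), Lemma 3.2 and the Cauchy–Schwarz inequality, Lemma A.2 applies with $\Delta_f=\Delta(f)$ and $\eta=\epsilon+\|\mathcal E\|_2$.

There is $H\lesssim\epsilon^{-d/\beta}$ such that $\#\{f\in\mathcal N:\Delta(f)\le k\epsilon\}\le(k+1)^H$ for all integers $k\ge1$. For finite $\beta$, this follows from the Kolmogorov–Tikhomirov entropy bound $\log|\mathcal N|\lesssim\epsilon^{-d/\beta}$. For affine bounds, it follows by comparing volumes.

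Put $k_f=\lfloor\Delta(f)/\epsilon\rfloor+1$ and $u_f=\tau+(H+2)\log(k_f+1)$. Then $\sum_fe^{-u_f}\le e^{-\tau}$, and the choice of $\epsilon$ gives
$$vu_f/N\lesssim(1+\tau)\epsilon^2+\epsilon\Delta(f).$$
By maximality, some $f_0\in\mathcal N$ has $\Delta(f_0)\le\epsilon$. Apply Lemma A.2 and absorb the term $\epsilon\Delta(\widehat f)$. ∎

### B.4 Proof of Theorem 2

The upper bounds for $\mathfrak R_Y$ follow by integrating Theorem 1 with $\mathcal E=0$. For $\mathfrak R_R$, repeat its proof with $\Gamma(a)=R\,1(|A-a|\le b\epsilon)/\{2b\epsilon\,e^*(A\mid X)\}$. This satisfies the conclusions of Lemma 3.2 with $v=1/\epsilon$.

#### B.4.1 Two Perturbations of a Random Line

For all lower bounds, take $(A,X)$ uniform and rescale the outcome so that $\mathcal T=[0,1]$. Put $a_0=(1+2\alpha)/8$ and $b_0=\min(\alpha,1-\alpha)/32$. Consider the lines
$$Y^{(a)}=\frac{a-T}{T'-T},$$
which are in range exactly when $T\le a\le T'$.

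In a *baseline* model, $T=U+S$, where $U\sim\mathrm{Unif}[1/8,3/8]$, $T'\sim\mathrm{Unif}[5/8,7/8]$ and $S$ are independent, $ES=0$ and $|S|\le b_0$. The density of $(T,T')$ then equals 16 on $[a_0-7b_0,a_0+7b_0]\times[5/8,7/8]$. The dose-probability curve $\mu^0$ equals $\alpha+4(a-a_0)$ for $|a-a_0|\le7b_0$.

Fix a smooth probability density $\rho\le16$ supported in $(11/16,13/16)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Let $G$ be smooth and supported in $[a_0-b_0,a_0+b_0]$, with $|G'|\le1$. We use two perturbations.

* **Reweighting.** Add $G'(T)\rho(T')$ to the density of $(T,T')$.
* **Bending.** Take $S=0$ and $G$ supported within $b_0/4$ of $a_0$. With probability $\pi(T,T')=\chi\{(T-a_0)/b_0\}\rho(T')/16$, replace the patient's curve by $a\mapsto\{a+G(a)-T\}/(T'-T)$.

In both cases, direct integration gives the dose-probability curve $\mu^0+G$. It is unimodal, with slope in $[3,5]$ within $7b_0$ of $a_0$, so Assumption 2 holds. The upper bound of the PDI is $1-a_0$. The lower bound moves from $a_0$ by at least $|G(a_0)|/5$, in the direction opposite to the sign of $G(a_0)$.

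Assumption 3 also holds. On a line, $D(Y^{(a)})\le\delta$ forces $T$ or $T'$ to lie within $\delta$ of $a$, and both have bounded densities. On a bent curve, the same is true with $a+G(a)$ in place of $a$.

Let $\mathrm{KL}_Y$ and $\mathrm{KL}_R$ be the Kullback–Leibler divergences of the perturbed laws of $(A,Y)$ and $(A,R)$ from their baseline laws. With $\mathcal F$ the Fourier transform, put $\|G\|_{1/2}^2=\int(1+|\omega|)|\mathcal FG(\omega)|^2d\omega$.

**Lemma B.1.** For reweighting, $\mathrm{KL}_R\lesssim\|G\|_2^2$ and $\mathrm{KL}_Y\lesssim\|G\|_{1/2}^2$. For bending, $\mathrm{KL}_Y\lesssim\|G\|_2^2$.

*Proof.* We bound each divergence by the $\chi^2$ divergence. The first claim holds because $\mu^0$ is bounded away from 0 and 1 on the support of $G$.

If $(T,T')$ has density $p$, then $Y^{(a)}$ has density
$$q(y\mid a)=\{(1-y)^2+y^2\}^{-1/2}\int_{(1-y)T+yT'=a}(T'-T)\,p,$$
where the integral is with respect to arc length. Only $|y|\le8$ can occur. Every line passing within $b_0$ of $[a_0-b_0,a_0+b_0]\times[11/16,13/16]$ contains a segment of length $b_0$ on which the baseline density is 16. Thus the baseline density $q^0$ is at least $c$ wherever either perturbation changes it, and
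$$\mathrm{KL}_Y\lesssim\int_{|y|\le8}\int(q-q^0)^2\,da\,dy.$$

For bending, $q-q^0=q_\pi(y\mid a+G(a))-q_\pi(y\mid a)$, where $q_\pi$ is the line integral above with $p=16\pi$. Since $\pi$ is smooth and compactly supported, $q_\pi$ is Lipschitz in $a$, uniformly in $y$. This proves the last claim.

For reweighting, put $W=(T'-T)G'(T)\rho(T')$. The Fourier transform of $q-q^0$ in $a$ is $\mathcal FW(\xi)$ at $\xi=(\omega(1-y),\omega y)$. The map $(\omega,y)\mapsto\xi$ is one-to-one for $\omega\ne0$, with Jacobian $|\omega|\ge|\xi|/17$. By Plancherel's theorem,
$$\mathrm{KL}_Y\lesssim\int_{\mathbb R^2}|\mathcal FW(\xi)|^2\,|\xi|^{-1}d\xi.$$
Now $W=\partial_T\{(T'-T)G\rho\}+G\rho$. The first term contributes at most $C(\|G\|_{1/2}^2+\|TG(T)\|_{1/2}^2)$. This is $O(\|G\|_{1/2}^2)$, because multiplication by a smooth compactly supported function is bounded in this norm. Splitting the integral at $|\xi|=1$ shows that the second term contributes at most $C(\|G\|_1^2+\|G\|_2^2)\lesssim\|G\|_2^2$. ∎

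#### B.4.2 The Lower Bounds

Take $S=0$. In each of three cases, we choose $G$ with $G(a_0)=c\epsilon$ and divergence $O(\epsilon^2/v)$.

*Indicator data, with $v=1/\epsilon$.* Reweight with $G=c\epsilon\chi\{(a-a_0)/\epsilon\}$, so that $\|G\|_2^2\lesssim\epsilon^3$. For Remark 1, use width $\epsilon^{1/s'}$ and $v=\epsilon^{-1/s'}$ instead.

*Raw data, with $s<\infty$.* Bend with $G=c\epsilon\chi\{(a-a_0)/\epsilon^{1/s}\}$. This has bounded $C^s$ norm and $\|G\|_2^2\lesssim\epsilon^{2+1/s}$.

*Raw data, with $s=\infty$.* Reweight with the average of $c\epsilon\chi\{(a-a_0)/\delta\}$ over the dyadic $\delta\in[\epsilon,b_0]$, whose number is of order $\Lambda$. Summing geometric series gives $|G'|\le1$ and
$$|\mathcal FG(\omega)|\lesssim\frac\epsilon\Lambda\sum_\delta\frac\delta{(1+\delta|\omega|)^2}\lesssim\frac{\epsilon}{\Lambda(1+|\omega|)(1+\epsilon|\omega|)}.$$
Hence $\|G\|_{1/2}^2\lesssim\epsilon^2/\Lambda$.

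Any $f_L$ with values in $[a_0-G(a_0)/5,a_0]$ can now be realized as the lower bound of the PDI. At covariate $x$, use the perturbation $\lambda(x)G$, where
$$\lambda(x)=4\{a_0-f_L(x)\}/G(f_L(x))\in[0,1].$$
The divergence of $N$ observations from the baseline is $O(N\epsilon^2/v)$.

We use Fano's method in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $e^{cM}$ models, with $M$ large, have bounds that are pairwise $c\epsilon$-separated in $L_2$. If their $N$-sample divergences from a common law are at most a sufficiently small multiple of $M$, then the minimax risk is at least a constant times $\epsilon^2$.

For finite $\beta$, bumps of height $c\epsilon$ on cubes of side $\epsilon^{1/\beta}$ and the Varshamov–Gilbert lemma give such a family in (RC1), with $M\asymp\epsilon^{-d/\beta}$. Choose $\epsilon$ so that $N\epsilon^2/v$ is a small multiple of $M$. For affine bounds, apply Le Cam's two-point method to the constants $a_0$ and $a_0-G(a_0)/5$, with $N\epsilon^2/v\asymp1$. This gives the stated rates. ∎

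### B.5 Proof of Theorem 3: Lower Bounds

Partition $[0,1]^d$ into cubes $Q$ of side $r$. Let $\chi_Q$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in $Q$ and equal to 1 on the concentric cube of side $r/2$.

#### B.5.1 The Term $(d+1)/s$

Take $r\asymp\epsilon^{1/s}$, and at covariate $x$ bend with
$$G_x(a)=c\epsilon\,\chi\{(a-a_0)/r\}\sum_Q\sigma_Q\chi_Q(x),\qquad\sigma_Q=\pm1.$$
The decision to bend does not depend on $x$, so (RC2) holds. There are $M=r^{-d}$ signs, and $\mathrm{KL}_Y\lesssim\epsilon^2r$. Fano's method with $N\epsilon^2r=cM$ gives $\mathfrak R_Y\gtrsim N^{-2/\{2+(d+1)/s\}}$.

#### B.5.2 The Remaining Terms

Here we construct smooth individual responses whose PDI varies on a much finer scale $\delta$ than the responses do. Take $r\asymp\delta^{1/s}$ and $d'\in\{1,d\}$, and let $\bar x$ denote the first $d'$ coordinates of $x$. Let $V\in\mathbb R^{d'}$ be independent of $(U,T')$, with a smooth symmetric density $p_V$ supported in $c_0\le|V|\le2c_0$, where $c_0=b_0/(4\sqrt d)$. Put
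$$T(x)=U+V\cdot\bar x+\delta\sum_Q\zeta_Q\chi_Q(x),\qquad g(a,x)=\frac{a-T(x)}{T'-T(x)},$$
where the $\zeta_Q$ are random signs. Every realization of $g$ has bounded $C^s$ norm. With independent fair signs, this is a baseline model at each $x$.

**Biasing the signs.** Let $\vartheta$ be the $(d+1)$th derivative of a smooth function supported in $(-2,2)$, chosen so that $\vartheta(-1)-\vartheta(1)=1$. For each $Q$, let $x_{Q,k}\in\mathbb R^{d'}$ form a grid of spacing $C_1\delta$ in the projection of the central third of $Q$. The total number of pairs $(Q,k)$ is $M\asymp r^{-d}(r/\delta)^{d'}$. For $\sigma\in\{\pm1\}^M$ and $\lambda>0$, define
$$W_Q(U,V)=\lambda\sum_k\sigma_{Q,k}\,\vartheta'\Big(\frac{U+V\cdot x_{Q,k}-a_0}\delta\Big).$$
Given $(U,V,T')$, draw the $\zeta_Q$ independently with means $W_Q(U,V)\rho(T')/16$.

This requires $|W_Q|\le1$. Since $|V|\ge c_0$, at most $Cn_0$ terms of the sum are nonzero, where $n_0=(r/\delta)^{d'-1}$. If $d'=1$, a small constant $\lambda$ works for every $\sigma$. If $d'=d$, take $\lambda=c\{n_0\log(1/\delta)\}^{-1/2}$. The sum is $C\delta^{-d-1}$-Lipschitz in $(U,V)$, so it suffices to control it on a net of size polynomial in $1/\delta$. Hoeffding's inequality and a union bound over this net and over $Q$ show that at least half of all $\sigma$ satisfy the requirement.

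A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. In either case, greedy selection therefore gives $e^{cM}$ admissible vectors at mutual Hamming distance at least $M/4$.

**The induced perturbation.** Fix $x\in Q$ and put $\epsilon=\lambda\delta$. The function $W_Q$ vanishes unless $|U-a_0|\le b_0$. Summing over $\zeta_Q=\pm1$ and integrating over $V$ shows that the density of $(T(x),T')$ is its baseline density plus $G_x'(T)\rho(T')$, where
$$G_x(a)=\frac\epsilon2\sum_k\sigma_{Q,k}\big[\Psi(u-\chi_Q(x),z_k)-\Psi(u+\chi_Q(x),z_k)\big],$$
$$u=\frac{a-a_0}\delta,\qquad z_k=\frac{\bar x-x_{Q,k}}\delta,\qquad\Psi(u,z)=\int\vartheta(u-V\cdot z)\,p_V(V)\,dV.$$
The function $\Psi$ vanishes unless $|u|\le2+2c_0|z|$, so $G_x$ is supported within $b_0$ of $a_0$. Integrating by parts $d+1$ times in $V$, along the direction of $z$, gives
$$|\Psi(u,z)|+|\partial_u\Psi(u,z)|\lesssim(1+|u|+|z|)^{-d-1}.\tag{5}$$
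Summing over the grid yields $|G_x|+\delta|G_x'|\lesssim\epsilon/(1+|u|)$. In particular, $|G_x'|\le1$ for small $\lambda$, so this is a reweighting. Lemma B.1 and the inequality $\|G\|_{1/2}^2\lesssim\|G\|_2^2+\|G\|_2\|G'\|_2$ give
$$\mathrm{KL}_Y\lesssim\epsilon^2,\qquad\mathrm{KL}_R\lesssim\epsilon^2\delta.$$

**Separation.** Suppose that $\chi_Q(x)=1$ and $|z_k|\le c$. At $a=a_0$, the $k$th bracket is at least $3/4$, because $\Psi(u,0)=\vartheta(u)$. By (5), the other brackets total at most $1/4$ in absolute value if $C_1$ is large. Thus $\sigma_{Q,k}G_x(a_0)\ge\epsilon/4$.

These sets of $x$ are disjoint, and each has volume of order $1/M$. On each of them, the lower bound of the PDI is displaced by at least $\epsilon/20$, in a direction determined by $\sigma_{Q,k}$. The selected models are therefore $c\epsilon$-separated in $L_2$.

**Conclusion.** We apply Fano's method three times.

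* For $d'=1$, we have $\epsilon\asymp\delta$ and $M\asymp\epsilon^{-1-t}$. Taking $N\epsilon^2=cM$ gives $\mathfrak R_Y\gtrsim N^{-2/(3+t)}$.
* In the same family, taking $N\epsilon^3=cM$ gives $\mathfrak R_R\gtrsim N^{-2/(4+t)}$.
* For $d'=d$, we have $\epsilon^2\asymp\delta^{d+1-t}/\log(1/\delta)$ and $M\asymp\delta^{-d}$. Taking $\delta=cN^{-1/(2d+1-t)}$ gives $\mathfrak R_Y\gtrsim N^{-(d+1-t)/(2d+1-t)}/\log N$, which corresponds to the third term of $\kappa_Y$. ∎

### B.6 Proof of Theorem 3: Upper Bounds

#### B.6.1 Reduction to Estimation Along a Graph

By (1) and (RC2), $\mu^*$ is $L$-Lipschitz in $(a,x)$. If $0<\eta=2L|x-x'|/b\le b$, Assumption 2 gives
$$\mu^*(f_L^*(x)-\eta,x')<\alpha<\mu^*(f_L^*(x)+\eta,x').$$
Hence $f_L^*$ is $2L/b$-Lipschitz, and so is $f_U^*$.

On a fine enough fixed grid, the regressogram is uniformly within any prescribed constant of $\mu^*$, with probability at least $1-Ce^{-cN}$. By (2), we may therefore assume that $\|\widetilde f_L-f_L^*\|_\infty\le b/2$. Then the closed convex set $\mathcal C$ contains $f_L^*$, and every $f\in\mathcal C$ is within $b$ of $f_L^*$.

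Put $m_f(x)=\mu^*(f(x),x)$. For $f\in\mathcal C$, we have $m_f-\alpha=c(x)(f-f_L^*)$ with $c(x)\in[b,L]$. Since projection is nonexpansive, the updated function $f^+$ satisfies
$$\|f^+-f_L^*\|_2\le(1-b/L)\|f-f_L^*\|_2+\|\widehat m-m_f\|_2/L.$$
After $C\log N$ updates, the contribution of the initial error is at most $1/N$. The loss is bounded, so it remains to prove the following for a fixed $f\in\mathcal C$ and a new sample of size $n\asymp N/\log N$:
$$\|\widehat m-m_f\|_2\le\Lambda^C\epsilon\quad\text{with probability at least }1-N^{-2}.\tag{6}$$
For raw data we take $\epsilon=N^{-1/(2+\kappa_Y)}$. For indicator data we take $\epsilon=N^{-1/(4+t+\gamma)}$, with $\gamma>0$ arbitrary and constants depending on $\gamma$.

#### B.6.2 The Regression Classes

Let $\mathcal B(h)=\{(a,x):|a-f(x)|\le h\}$, and let $\|\cdot\|_h$ be the $L_2$ norm for the uniform distribution on this band. Put $\bar h=b\epsilon^{1/s}$.

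**Lemma B.2.** For $j\le J$, the following hold.

(a) If $h\le h_j$, then $|K_{h,8\Lambda}*\mu_j-\mu_j|\lesssim\epsilon$ for $a\in[h,1-h]$.

(b) There is a class $\mathcal P_j$, with $\log|\mathcal P_j|\le\Lambda^Ch_j^{-d}$, containing a function uniformly within $C\epsilon$ of $\mu_j$ on $\mathcal B(h_j)$.

(c) If $\delta_j\le\epsilon^{1/s}$, there is a class $\mathcal S_j$ with
$$\log|\mathcal S_j|\le\Lambda^C\big(\delta_j^{1-t}\epsilon^{-2}+\epsilon^{-t}/\delta_j\big).$$
For every probability measure $\nu$ on $\mathcal B(\bar h)$, it contains a function within $C\Lambda\epsilon$ of $\mu_j$ in $L_2(\nu)$.

The classes depend only on $f$, $\epsilon$ and the model constants, and their members are bounded by $C_0\delta_j$.

*Proof.* Write $z=(a,x)$ and $\delta=\delta_j\ge\epsilon$, so that $\mu_j(z)=E\psi_j(g(z))$. The last assertion is arranged by truncation.

*Parts (a) and (b).* Let $P$ be the Taylor polynomial of $g$ at a point $z_0$, and put $\bar\mu(z)=E\psi_j(P(z))$. For real $z$ within $Ch_j$ of $z_0$, we have $|g-P|\lesssim h_j^s\le\epsilon$. By (3) and (4), $|\mu_j-\bar\mu|\lesssim(\epsilon/\delta)\delta=\epsilon$. For complex $z$ within $Ch_j$ of $z_0$, we have $|\operatorname{Im}P(z)|\lesssim\delta$. Hence the entire function $\bar\mu$ is bounded by $C/\epsilon$ there.

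Part (a) now follows from Lemma A.1(i) and (ii), since $e^{-2\Lambda}=\epsilon^2$. For (b), cover $\mathcal B(h_j)$ by $O(h_j^{-d})$ cubes of side comparable to $h_j$, which is possible because $f$ is Lipschitz. On each cube, Cauchy's estimates approximate $\bar\mu$ within $C\epsilon$ by a polynomial of degree $C\Lambda$. In rescaled coordinates its coefficients are $O(1/\epsilon)$. Rounding them to multiples of $\epsilon^2$ gives the class.

*Part (c).* Let $r$ range over the dyadic numbers in $[\epsilon^{1/s}/2,\delta^{1/s}]$, and let $r_0$ be the largest. Note that $\delta\le2r$ and $\bar h\le2r$. Let $P_rg$ be the piecewise Taylor polynomial of $g$ on dyadic cubes of side $r$, with coefficients rounded to multiples of $\epsilon$. Then $|g-P_rg|\lesssim r^s\le\delta$. Put
$$\xi_{r_0}=\psi_j(P_{r_0}g),\qquad\xi_r=\psi_j(P_rg)-\psi_j(P_{2r}g)\quad(r<r_0).$$
By (3) and (4),
$$\Big|\mu_j-\sum_rE\xi_r\Big|\lesssim\epsilon,\qquad|\xi_r(z)|\lesssim(r^s/\delta)\,w_\delta(g(z))^3.$$

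Fix a cube $Q$ of side $r$. Let $p_Q$ be the value of $P_rg$ at its center, and put $\omega=w_r(p_Q)^2$ and $Z=E\omega$. For $z\in Q$, (3) gives $\omega\asymp w_r(g(z))^2\gtrsim w_\delta(g(z))^2$. Hence $Z\lesssim r$ and $|\xi_r|/\omega\lesssim1$.

Draw $n_r=\lceil r^{1+2s}/(\delta\epsilon^2)\rceil$ independent functions from the law of $g$ reweighted by $\omega/Z$, and average $Z\xi_r/\omega$ over them. At each $z\in Q$, this average has mean $E\xi_r(z)$ and variance at most
$$\frac{Z\,E(\xi_r^2/\omega)}{n_r}\lesssim\frac{r\,(r^s/\delta)^2\,\delta}{n_r}\le\epsilon^2.$$
Do this on each of the $O(r^{-d})$ cubes that meet $\mathcal B(\bar h)$. Integrating the variance against $\nu$ shows that some realization is within $C\epsilon$ of $E\xi_r$ in $L_2(\nu)$. Rounding each $Z$ to a multiple of $\epsilon$ adds error $O(\epsilon)$. Summing over the $O(\Lambda)$ values of $r$ gives error $O(\Lambda\epsilon)$.

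On $Q$, the function $\xi_r/\omega$ is determined by at most two rounded polynomials, so it belongs to a fixed list of $\epsilon^{-C}$ functions. Let $\mathcal S_j$ consist of all sums that can be built from these lists in the manner above. Since $r^{1+2s}/(\delta\epsilon^2)\gtrsim1$,
$$\log|\mathcal S_j|\lesssim\Lambda\sum_rr^{-d}n_r\lesssim\Lambda\sum_r\frac{r^{2s-(d-1)}}{\delta\epsilon^2}.$$
The summand is largest at $r\asymp\delta^{1/s}$ or at $r\asymp\epsilon^{1/s}$, which gives the two terms in (c). ∎

We also need a bound for least squares on a band. Let $\xi$ be a bounded response with regression function $m$ and $E(\xi^2\mid A,X)\lesssim\delta\le1$. Suppose that $m$ and the members $\theta$ of a finite class $\mathcal M$ are $O(\delta)$. Apply Lemma A.2 to
$$Z_\theta=(2h)^{-1}1_{\mathcal B(h)}\,(\theta-m)(\theta+m-2\xi),$$
with $\Delta_\theta=\|\theta-m\|_h$, $\eta=0$ and $v=\delta/h$. Its conditions hold because the density of $(A,X)$ is bounded above and below. With probability at least $1-2N^{-3}$, the least squares fit satisfies
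$$\|\widehat\theta-m\|_h^2\lesssim\min_{\theta\in\mathcal M}\|\theta-m\|_h^2+\frac{\delta(\log|\mathcal M|+\log N)}{nh}.\tag{7}$$

#### B.6.3 Raw Outcomes

If $\delta_j>\epsilon^{1/s}$, take $\mathcal M_j=\mathcal P_j$. Then $(\delta_j/h_j)\log|\mathcal M_j|\le\Lambda^C\epsilon^{-(d+1)/s}$.

Otherwise, take the smaller of $\mathcal P_j$ and $\mathcal S_j$. Now $\delta_j/h_j=B$, and
$$\log|\mathcal M_j|\le\Lambda^C\big[\min\{\delta_j^{-d},\ \delta_j^{1-t}\epsilon^{-2}\}+\epsilon^{-1-t}\big].$$
If $t\ge1$, the minimum is at most $\epsilon^{-1-t}$. If $t<1$, it is largest when its two arguments agree, so it is at most $\epsilon^{-2d/(d+1-t)}$.

In all cases, $(\delta_j/h_j)\log|\mathcal M_j|\le\Lambda^C\epsilon^{-\kappa_Y}$. By Lemma 3.1 and (7), $\|\widehat\mu_j-\mu_j\|_{h_j}\le\Lambda^C\epsilon$ for every $j$. Lemma B.2(a), the bound $\|K_{h_j,8\Lambda}\|_\infty\lesssim\Lambda/h_j$ and the Cauchy–Schwarz inequality give
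$$\|\widehat m-m_f\|_2\lesssim\Lambda\epsilon+\Lambda\sum_j\|\widehat\mu_j-\mu_j\|_{h_j}.$$
This proves (6) for raw data.

#### B.6.4 Discretized Outcomes

We replace Step 3 of Algorithm 1 by regressions of $R$ on a sequence of shrinking bands, each using a separate part of the fold. All candidate functions are truncated to $[0,1]$, and we use (7) with $\delta=1$. Since $\delta_j\ge\epsilon$, Lemma B.2(c) gives $\log|\mathcal S_j|\le\Lambda^C\delta_j\epsilon^{-2-t}$.

On the first band, $\mathcal B(\bar h)$, use the class
$$\sum_{\delta_j>\epsilon^{1/s}}\mathcal P_j+\sum_{\delta_j\le\epsilon^{1/s}}\mathcal S_j.$$
Its log-cardinality is at most $\Lambda^C\bar h\epsilon^{-2-t}$, because $(d+1)/s\le2+t$. The fit is therefore within $\Lambda^C\epsilon$ of $\mu^*$ in $\|\cdot\|_{\bar h}$.

Suppose next that $\|\widehat\mu-\mu^*\|_h\le\eta$ for some $h\in(\epsilon,\bar h]$. Put $h'=\epsilon^\gamma h\le h/2$ and $K=K_{h/2,8\Lambda}$. Every function $F$ satisfies $\|K*F\|_{h'}\lesssim\Lambda\|F\|_h$. By Lemma B.2(a), on $\mathcal B(h')$,
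$$\mu^*=K*\mu^*+\sum_{j:\,b\delta_j<h}(\mu_j-K*\mu_j)+O(\Lambda\epsilon).$$
Apply Lemma B.2(c), with $\nu$ the average of the uniform distributions on $\mathcal B(h)$ and $\mathcal B(h')$. It shows that $\mu^*$ is within $\Lambda^C(\eta+\epsilon)$, in $\|\cdot\|_{h'}$, of the class
$$\Big\{K*\widehat\mu+\theta-K*\theta\ :\ \theta\in\sum_{j:\,b\delta_j<h}\mathcal S_j\Big\}.$$
This class has log-cardinality at most $\Lambda^Ch\epsilon^{-2-t}$. The last term of (7) is then at most $\Lambda^C\epsilon^{-2-t-\gamma}/N=\Lambda^C\epsilon^2$. So least squares on $\mathcal B(h')$ has error at most $\Lambda^C(\eta+\epsilon)$.

After at most $\lceil1/\gamma\rceil$ such steps, the band has half-width at most $\epsilon$, and the error is at most $\Lambda^{C_\gamma}\epsilon$. Let $\widehat m(x)$ be the average of the final fit over the doses in this band. Since $\mu^*$ is Lipschitz, (6) follows. As $\gamma>0$ was arbitrary, this completes the proof of Theorem 3. ∎
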